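# Exchange Rates for Data of Variable Quality: An Efficient Conversion That Is Optimal under Obfuscation

Claude

*Autonomous unpublished manuscript*

## Abstract

A data set of variable quality consists of several piles of examples, each with its own size and known rate of label noise. We ask how well one such data set can stand in for another in efficient distribution-free learning, when noise rates and relative pile sizes stay fixed as the problem grows. For data sets $A$ and $B$ we define a number $Z(A,B)$ by an explicit linear program. We convert every efficient learner with error $\epsilon$ from $B$ into one with error at most $\epsilon/Z(A,B)+o(1)$ from $A$. Assuming indistinguishability obfuscation and one-way functions, this factor is exactly optimal, in the worst case over concept classes, for every pair $A,B$. The rate is discontinuous at zero noise, and a tiny clean pile can multiply the worth of a noisy one by an arbitrarily large factor.

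## 1 Introduction

Training data often come from several suppliers, as piles of different sizes and reliabilities. Crammer, Kearns and Wortman [1] introduced this setting. They sorted the piles from cleanest to noisiest and found the prefix that minimizes an error bound for empirical risk minimization. Behind their problem lies a broader one: *how much is one collection of piles worth in terms of another?* An answer would say how much can be lost by dropping a pile, or by trading many poor labels for a few good ones.

Call a label's quality $\beta$ if it is flipped with probability $(1-\beta)/2$. With unlimited computation, such a label counts as about $\beta^2$ clean labels, up to logarithmic factors [2, 3]. Later work on mixed sources gives upper bounds, or rates for particular problems [4, 5, 6]. But efficient learners can need far more examples than statistical bounds suggest [7, 8], so these bounds do not say what data are worth to them. One general principle that does apply is Blackwell's [9]: $A$ can replace $B$ if a sample of $A$ can be garbled into a sample of $B$. For wiretap channels, given obfuscation, garbling is known to be the only obstacle to computational secrecy [10, 11]. We know of no earlier result that determines an exchange rate between limited piles for efficient learning, and garbling turns out to give the wrong one.

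We study this rate for fixed noise rates and relative pile sizes, as the problem size grows. Let $\mathrm{err}_{\mathcal H}(A)$ be the least limiting expected error that polynomial-size learners can guarantee for a class $\mathcal H$ from data $A$, under all input distributions. Theorem 1 shows, unconditionally, that

$$\mathrm{err}_{\mathcal H}(B)\ \ge\ Z(A,B)\,\mathrm{err}_{\mathcal H}(A)\qquad\text{for every class }\mathcal H .$$

Theorem 2 assumes one-way functions and indistinguishability obfuscation, which has been constructed from well-studied assumptions [12]. For each $A$ it gives a single, artificial class with $\mathrm{err}_{\mathcal H}(A)=1/2$ for which equality holds for all $B$ at once.

To see what the formula says, let $B$ be one sufficiently large pile of quality $\beta$, and value $A$ at $Z(A,B)$ times the size of $B$.

| One example in $A$ | Worth, in examples of quality $\beta$ |
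|---|---|
| Quality $\alpha$, where $\beta\le\alpha<1$ | exactly $1$ |
| The same, with enough unlabeled data | exactly $\alpha/\beta$ |
| Clean | between $1/(16\beta^2)$ and $2/\beta^2$ |
| Quality $\alpha$, with one clean example per $r\ge1$ noisy ones, for $\beta$ small enough | at least $\alpha^2/(16\beta^2\ln 4r)$ |

The conversion runs the given learner on a distribution supported on sample points, as in [13], and uses a leave-one-out argument in the spirit of [14]. Its new step is to split one good label into many poor labels of the same point. The hard class adapts the obfuscated statistical test of Ishai, Korb, Lou and Sahai [10], and the list-decoding security argument of Ishai, Jain, Lou, Sahai and Zhandry [11]. The two sides meet exactly because every input distribution either lets $B$ pass a test that $A$ cannot, or describes an almost feasible conversion.

## 2 Converting One Data Set into Another

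This section makes no cryptographic assumption.

### 2.1 Problem Description

There is an unknown input distribution $P$ and an unknown target $f$ with values in $\{\pm1\}$. An *example of quality* $g\in[0,1]$ is a pair $(X,f(X)\xi)$, where $X\sim P$ and $\xi$ is an independent sign with mean $g$. Quality $1$ means clean, and quality $0$ amounts to unlabeled.

A *profile* $A$ is a list $(a_1,\alpha_1),\dots,(a_K,\alpha_K)$ of sizes $a_i>0$ and qualities $1\ge\alpha_1>\dots>\alpha_K\ge0$, with $\alpha_1>0$. We write

$$|A|=\sum_i a_i,\qquad \Phi_A(t)=\sum_i a_i(\alpha_i-t)_+,\qquad T=\{0,\alpha_1,\dots,\alpha_K\}.$$

Thus $\Phi_A(t)$ is the largest surplus of quality over $t$ in any prefix of the piles. A second profile $B$ has piles $(b_j,\beta_j)$, and we put $I=\sum_j b_j\beta_j^2$.

A *class* $\mathcal H=(\mathcal H_n)$ consists of functions on strings of length polynomial in $n$. It comes with a polynomially bounded *scale* $M=M(n)\ge n$. A data set with profile $A$ has $\lfloor a_iM\rfloor$ independent examples of quality $\alpha_i$ in pile $i$.

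An *efficient learner* is a sequence of randomized polynomial-size circuits that map a data set and a test point to a label. Fixing the data and the coins gives a hypothesis $h$, with error $e(h)=\Pr_P[h(X)\ne f(X)]$. We define

$$\mathrm{err}_{\mathcal H}(A)=\inf_{\text{efficient learners}}\ \limsup_{n\to\infty}\ \sup_{P,\ f\in\mathcal H_n}\mathrm E\,e(h).$$

Guessing shows that this is at most $1/2$.

All asymptotic notation refers to $n\to\infty$ with the profiles fixed, and is uniform in $P$ and $f$. Constants and polynomial-size tables may be built into the circuits, and we ignore exponentially small sampling errors. We write $M^\pm=M\pm M^{2/3}$.

We will use *validation* twice. Reserve $\lfloor\sqrt M\rfloor$ examples $(X,Y)$ from a pile of quality $g>0$. Since $\mathrm E[Yh(X)]=g(1-2e(h))$, Hoeffding's inequality lets us choose among $O(M)$ hypotheses, built without these examples, with expected error within $o(1)$ of the best.

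### 2.2 Defining the Rate

Suppose pile $j$ of $B$ has a Poisson number of examples with mean $b_jM$. A point of probability $\mu/M$ may then be labeled several times. Its *record* $\tau$ lists the number of positive and of negative labels that it receives from each pile. If its true label is $y$, these counts are independent Poisson variables with means $\mu b_j(1\pm y\beta_j)/2$. Call their joint law $Q^y_\mu$.

Let $\bar\tau$ be the record with all labels negated. Let $\gamma(\tau)$ be the posterior mean of $y$ under a uniform prior, which does not depend on $\mu$. Then

$$Q_\mu^y(\tau)=\frac{1+y\gamma(\tau)}2\big(Q_\mu^+(\tau)+Q_\mu^-(\tau)\big),\qquad Q_\mu^y(\bar\tau)=Q_\mu^{-y}(\tau).\tag{1}$$

It follows that $\Gamma_\mu=|\gamma(\tau)|$ has the same law for both values of $y$. Given $\Gamma_\mu=g>0$, the sign of $\gamma(\tau)$ is a label of quality $g$. For $\mu>0$ and $t\ge0$ define

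$$U(\mu)=1-\mathrm E\,\Gamma_\mu,\qquad N(\mu)=\frac{1-e^{-\mu|B|}}{\mu},\qquad \Psi_t(\mu)=\frac{\mathrm E(\Gamma_\mu-t)_+}{\mu}.$$

Here $U/2$ is the error of predicting a point from its own record. The functions $N$ and $\Psi_t$ measure the number of distinct points seen and their surplus quality, per unit of probability.

As $\mu\to0$, the record is a single label from pile $j$ with probability $\mu b_j+O(\mu^2)$, and has two or more labels with probability $O(\mu^2)$. So the three functions extend continuously by

$$U(0)=1,\qquad N(0)=|B|,\qquad \Psi_t(0)=\Phi_B(t).$$

A direct calculation with Poisson probabilities gives

$$\mathrm E\sqrt{1-\Gamma_\mu^2}=\sum_\tau\sqrt{Q_\mu^+(\tau)Q_\mu^-(\tau)}=\exp\Big(-\mu\sum_j b_j\big(1-\sqrt{1-\beta_j^2}\big)\Big).$$

The sum in the exponent lies between $I/2$ and $I$. The inequality $1-g\le\sqrt{1-g^2}$ and Jensen's inequality give, respectively,

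$$U(\mu)\le e^{-\mu I/2},\qquad \mathrm E\,\Gamma_\mu\le\sqrt{2\mu I}.\tag{2}$$

A *plan* is a finite list of intensities $\mu_l\ge0$ with weights $\nu_l\ge0$ such that $\sum_l\nu_l\le1$. The exchange rate is

$$Z(A,B)=\max_{\text{plans}}\Big\{\sum_l\nu_lU(\mu_l)\ :\ \sum_l\nu_lN(\mu_l)\le|A|,\quad \sum_l\nu_l\Psi_t(\mu_l)\le\Phi_A(t)\ \text{ for all }t\in T\Big\}.\tag{3}$$

This is a linear program with one variable for each intensity and at most $K+3$ constraints. The curve $\mu\mapsto(U,N,(\Psi_t)_{t\in T})$ is continuous and tends to the origin as $\mu\to\infty$. The convex hull of the curve and the origin is therefore compact, which has two consequences:

- The maximum in (3) is attained.
- A plan that violates the constraints by $o(1)$ has value at most $Z(A,B)+o(1)$.

### 2.3 Carrying Out a Plan

We first show how to produce examples of prescribed qualities from $A$. The following lemma is a form of the classical garbling criterion [9].

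**Lemma 1** *Let $\sigma$ be a measure on $[0,1]$ with total mass at most $|A|$ and with $\int(g-t)_+\,d\sigma(g)\le\Phi_A(t)$ for all $t\in T$. There is a randomized rule that, for $\sigma$-almost every requested $g$, consumes one example of $A$ and returns an example of quality exactly $g$. The probability $w_i(g)$ that it consumes from pile $i$ satisfies $\int w_i\,d\sigma\le a_i$.*

**Proof.** The condition at $t=\alpha_1$ confines $\sigma$ to $[0,\alpha_1]$. Round each request randomly to one of its two neighbors in $T$, preserving its mean. For $t\in T$ the function $(g-t)_+$ is linear between neighbors, so the hypotheses still hold. We may thus assume that $\sigma$ consists of masses $d_g$ at points $g\in T$.

We claim there are $x_{ig}\ge0$ with

$$\sum_g x_{ig}\le a_i,\qquad \sum_i x_{ig}\le d_g,\qquad \sum_i x_{ig}\alpha_i\ge g\,d_g .$$

If not, Farkas' lemma gives $p_i,r_g,s_g\ge0$ with $p_i\ge s_g\alpha_i-r_g$ for all $i,g$, and with $\sum_i a_ip_i<\sum_g d_g(s_gg-r_g)$. Let $\phi(z)=\max\{0,\max_g(s_gz-r_g)\}$. Then $\sum_i a_i\phi(\alpha_i)<\sum_g d_g\phi(g)$. But $\phi$ is convex and nondecreasing with $\phi(0)=0$. So on $T$ it agrees with a nonnegative combination of the functions $(z-t)_+$, $t\in T$, contradicting the hypothesis.

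Scale the $x_{ig}$ down so that the third inequalities become equalities. Answer a request for $g$ with an example from pile $i$ with probability $x_{ig}/d_g$. With the remaining probability, choose a pile in proportion to its spare capacity $a_i-\sum_gx_{ig}$, take an example, and replace its label by a fair sign. The spare capacity suffices because $\sum_gd_g\le|A|$. The resulting noise is independent of the point and has mean $g$. ∎

Now let $\mathcal L$ be an efficient learner from $B$ with expected error at most $\epsilon$ for every distribution and target. Suppose $Z=Z(A,B)>0$ and fix an optimal plan. Index it so that $\mu_0=0$, possibly with $\nu_0=0$, and so that $\mu_l,\nu_l>0$ for $l\ge1$.

**An ideal experiment.** For each $l\ge1$ create $\lfloor\nu_lM^-/\mu_l\rfloor$ *sites* of type $l$, each holding an independent point from $P$. Draw one further point $x_*$. Let $D$ be the mixture that gives

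- weight $\mu_l/M^+$ to the point at each site of type $l$,
- weight $\nu_0M^-/M^+$ to $P$ itself, and
- the remaining weight to $x_*$.

For each $j$, draw a Poisson number of examples of quality $\beta_j$ from $D$, with mean $b_jM^+$. Shuffle them and keep the first $\lfloor b_jM\rfloor$. Run $\mathcal L$ to obtain $h$. With probability $o(1)$ some pile is too small, and then we set $h\equiv1$.

Let $\epsilon_0=\mathrm E\,e(h)$. For $l\ge1$, let $\epsilon_l$ be the probability that $h$ errs on the point at the first site of type $l$. The guarantee of $\mathcal L$ applies to $D$, and sites of the same type are exchangeable. Hence

$$\sum_l\nu_l\epsilon_l\le\epsilon+o(1).\tag{4}$$

**Simulating it from $A$.** By Poisson splitting, given the points, the components of $D$ contribute independently. The component $P$ contributes a Poisson number of fresh examples of quality $\beta_j$, with mean $\nu_0b_jM^-$. We obtain these by requests to Lemma 1.

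A site of type $l$ with point $X$ contributes a record with law $Q^{f(X)}_{\mu_l}$. To simulate it, draw $\tau\sim Q^+_{\mu_l}$ and replace $\tau$ by $\bar\tau$ if $\gamma(\tau)<0$. If $\tau$ is empty, $\mathcal L$ never sees the site and we need no point for it. Otherwise request an example $(X,Y)$ of quality $\gamma(\tau)$. Give $X$ the record $\tau$ if $Y=1$, and $\bar\tau$ if $Y=-1$.

This produces the right law. A record $\tau$ with $\gamma(\tau)>0$ is selected with probability $Q^+_{\mu_l}(\tau)+Q^-_{\mu_l}(\tau)$. By (1), the records $\tau$ and $\bar\tau$ are then output with their probabilities under $Q_{\mu_l}^{f(X)}$. A record with $\gamma(\tau)=0$ is output with probability $\frac12(Q^+_{\mu_l}(\tau)+Q^-_{\mu_l}(\tau))$, which is also correct.

The expected measure of the requested qualities is at most $M^-\sigma$, where

$$\sigma(\cdot)=\nu_0\sum_j b_j\delta_{\beta_j}(\cdot)+\sum_{l\ge1}\frac{\nu_l}{\mu_l}\Pr[\text{the record is nonempty and }\Gamma_{\mu_l}\in\cdot\,].$$

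The constraints in (3) are exactly the hypotheses of Lemma 1 for this $\sigma$. The number of examples consumed from pile $i$ thus has mean at most $a_iM^-$ and variance $O(M)$. With probability $1-o(1)$ no pile runs out, even after we reserve a validation set and one example to supply $x_*$.

The contribution of $x_*$ can be generated once $f(x_*)$ is known. We try both values of this bit on the same data, and analyze the correct one.

**Predicting new points.** Put $h_0=h$. For $l\ge1$, note that by (1) the measure $\min(Q^+_{\mu_l},Q^-_{\mu_l})$ has total mass $U(\mu_l)>0$. Draw a record $\tau_l$ from its normalization. To compute $h_l(x)$, replace the contents of the first site of type $l$ by the point $x$ and the record $\tau_l$, rerun $\mathcal L$, and return its prediction at $x$. This needs no label for $x$.

Whatever $f(x)$ is, we have $\min(Q^+_{\mu_l},Q^-_{\mu_l})\le Q^{f(x)}_{\mu_l}$. Conditioning on the point and the record at that site therefore gives

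$$U(\mu_l)\,\mathrm E\,e(h_l)\le\epsilon_l+o(1).$$

This also holds for $l=0$. By (4), $\sum_l\nu_lU(\mu_l)\,\mathrm E\,e(h_l)\le\epsilon+o(1)$, so some $h_l$ has expected error at most $\epsilon/Z+o(1)$. Validation over all $l$ and both guesses of $f(x_*)$ does as well up to $o(1)$. This completes the proof of our first theorem.

**Theorem 1** *Let $A$ and $B$ be profiles with $Z(A,B)>0$. Any efficient distribution-free learner with expected error at most $\epsilon$ from $B$ yields one with expected error at most $\epsilon/Z(A,B)+o(1)$ from $A$. Consequently, for every class $\mathcal H$ and all profiles $A,B$,*

$$\mathrm{err}_{\mathcal H}(B)\ge Z(A,B)\,\mathrm{err}_{\mathcal H}(A).$$

### 2.4 Examples of Exchange Rates

We next evaluate (3) in the cases tabulated in the introduction.

**Proposition 1**

*(a) If $A$ has no clean pile, then $Z(A,B)$ is the largest $\lambda\le1$ such that $\lambda|B|\le|A|$ and $\lambda\Phi_B(t)\le\Phi_A(t)$ for all $t\in T$.*

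*(b) If $A$ is one clean pile of size $a$, then $\min\{\frac12,\frac{a}{16I}\}\le Z(A,B)\le\frac{2a}{I}$.*

*(c) Let $A$ have piles $(c,1)$ and $(a,\alpha)$, with $c\le a$ and $0<\alpha<1$. Let $B$ be one pile whose quality $\beta$ is small enough in terms of $\alpha$ and $a/c$. Then*

$$Z(A,B)\ge\min\Big\{\frac12,\ \frac{a\alpha^2}{16\,I\ln(4a/c)}\Big\}.$$

**Proof.** (a) For $\mu>0$, a record may contain arbitrarily many agreeing labels. So $\Gamma_\mu>\alpha_1$ with positive probability, and $\Psi_{\alpha_1}(\mu)>0=\Phi_A(\alpha_1)$. Hence only $\mu=0$ can have positive weight.

(b) By (2), $U(\mu)/\Psi_0(\mu)\le\mu/(e^{\mu I/2}-1)\le2/I$, and the bound $2/I$ extends to $\mu=0$ by continuity. The constraint at $t=0$ gives the upper bound. For the lower bound, use the single intensity $\mu=1/(8I)$ with weight $\nu=\min\{1,a\mu\}$. This is feasible because $N(\mu),\Psi_0(\mu)\le1/\mu$. By (2), $U(\mu)\ge1/2$.

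(c) Let $s=\alpha^2/(8\ln(4a/c))$, $\mu=s/I$ and $\nu=\min\{1,a\mu\}$. By (2), $\mathrm E\,\Gamma_\mu\le\alpha/2$. So $U(\mu)\ge1/2$, and both the size constraint and the constraint at $t=0$ hold.

Write $\gamma(\tau)=\tanh W$, where $W$ is $\operatorname{artanh}\beta$ times the sum of the labels in the record. The number of labels is Poisson with mean $s/\beta^2$. Under $Q_\mu^+$, as $\beta\to0$, the variable $W$ tends in law to a normal variable with mean $s$ and variance $s$. Since $s\le\alpha/2$,

$$\limsup_{\beta\to0}\Pr[\Gamma_\mu>\alpha]\le2e^{-\alpha^2/(8s)}=\frac c{2a}.$$

For small $\beta$ this gives $\nu\Psi_\alpha(\mu)\le c(1-\alpha)=\Phi_A(\alpha)$. The constraint at $t=1$ is trivial. ∎

For an illustration, let $B$ be one pile of very low quality $\beta$, with $I=1$. The pile $(4,\frac12)$ alone has $Z=4\beta^2$. A clean pile of size $c$ alone has $Z\le2c$. Together they have $Z\ge1/(16\ln(16/c))$. The clean examples are needed only to simulate the rare records that happen to be very convincing. Plain garbling, which corresponds to $\mu=0$, would give at most $(4+c)\beta^2$.

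Part (a) also evaluates the cutoffs studied in [1]. Suppose $B$ has no clean pile. If $A$ consists of the first $k$ piles of $B$, then $Z=|A|/|B|$, because $\Phi_A(t)/|A|\ge\Phi_B(t)/|B|$. If $A$ also keeps the remaining points as unlabeled data, then

$$Z=\frac{\sum_{j\le k}b_j\beta_j}{\sum_jb_j\beta_j}.$$

Here the constraint at $t=0$ is the binding one, because $(\beta-t)_+/\beta$ is nondecreasing in $\beta$.

## 3 A Class That Attains the Rate

We now show that Theorem 1 cannot be improved. An *indistinguishability obfuscator* $\mathcal O$ is a randomized polynomial-time map that turns a circuit into another computing the same function. For any two polynomial-size circuits with equal size and equal function, no polynomial-size circuit distinguishes their obfuscations with more than negligible advantage. We write $\approx$ for this kind of indistinguishability.

**Assumption.** An indistinguishability obfuscator exists, and so does a function that is one-way against polynomial-size circuits.

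### 3.1 Locks and Codes

Let $\mathsf{pt}_u$ be the circuit that accepts only $u\in\{0,1\}^n$, and let $\mathsf{pt}_\emptyset$ accept nothing. Both are padded to a suitable polynomial size. The next lemma is essentially known [15, 16]. We include a proof, using isolation [17] in place of an injective one-way function.

**Lemma 2** *Under the Assumption, $\mathcal O(\mathsf{pt}_u)\approx\mathcal O(\mathsf{pt}_\emptyset)$ for uniformly random $u$.*

**Proof.** Suppose a distinguisher has inverse-polynomial advantage $2\delta$ for infinitely many $n$. For such $n$, it has advantage at least $\delta$ in absolute value for each $u$ in a set $\mathcal U$ of density at least $\delta$.

We invert the one-way function on the image $z$ of a uniform input. Choose $k\in\{0,\dots,n\}$ at random, and a pairwise independent hash to $k+1$ bits. Let the circuit $J$ accept those preimages of $z$ that hash to zero. If $z$ has $s$ preimages and $k=\lceil\log_2s\rceil$, then each preimage is the only accepted input with probability at least

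$$2^{-k-1}(1-s2^{-k-1})\ge\frac1{8s}.$$

So with probability at least $\delta/(8(n+1))$, the circuit $J$ is equivalent to $\mathsf{pt}_u$ for some $u\in\mathcal U$.

In that case, restrict $J$ to inputs whose $i$th bit is $1$. The result is equivalent to $\mathsf{pt}_u$ if $u_i=1$, and to $\mathsf{pt}_\emptyset$ otherwise. Running the distinguisher on polynomially many fresh obfuscations tells us which. We thus recover every bit of $u$, contradicting one-wayness. ∎

We also use the following fact about Reed–Solomon codes concatenated with Hadamard codes [18]. For inverse-polynomial $\delta$, there is an efficiently encodable binary linear code $C_0:\{0,1\}^n\to\{0,1\}^w$, with $w$ polynomial in $n$, that can be efficiently list decoded up to relative distance $(1-\delta)/2$. That is, given a sign vector, one can list all messages whose codewords, written as signs, have correlation at least $\delta$ with it.

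**Lemma 3** *Let $\Sigma=\{0,1\}^\ell$, and let $q=2^\ell$ and $1/\theta$ be polynomially bounded. There is a polynomially bounded $w$ such that, for every polynomially bounded multiple $R$ of $w$, some efficiently computable $C:\{0,1\}^n\to\Sigma^R$ has the following property. Given functions $\phi_1,\dots,\phi_R:\Sigma\to\{-1,0,1\}$ with means $\bar\phi_x$, a polynomial-size circuit outputs a list containing every $u$ with*

$$\sum_{x=1}^R\big(\phi_x(C(u)_x)-\bar\phi_x\big)\ge\theta R.$$

**Proof.** Take $C_0$ with $\delta=\theta/q$. Identify $\{0,1\}^n$ with $\mathbb F_{2^n}$, and fix elements $\omega_1,\dots,\omega_\ell$ that are linearly independent over $\mathbb F_2$. Let bit $i$ of $C(u)_x$ be $C_0(\omega_iu)_{x\bmod w}$.

Suppose $u$ satisfies the inequality, and expand each $\phi_x$ in characters of $\Sigma$. By linearity of $C_0$, some nonzero $z\in\Sigma$ satisfies

$$\sum_x\hat\phi_x(z)\,(-1)^{C_0(\omega_zu)_{x\bmod w}}\ge\delta R,\qquad\text{where }\omega_z=\sum_iz_i\omega_i\ne0.$$

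Average $\hat\phi_x(z)$ over each residue class modulo $w$. This gives a vector in $[-1,1]^w$ with correlation at least $\delta$ with the codeword of $\omega_zu$. The vector is a convex combination of the at most $w+1$ sign vectors obtained by thresholding it, so one of these has correlation at least $\delta$ too. Decode all of them, for every $z\neq0$, and divide the results by $\omega_z$. ∎

### 3.2 Constructing the Class

Fix a profile $A$. Apply Lemma 3 with $\theta=1/(2n^3)$ and $8n^3\le q<16n^3$, and set

$$M=n^4w,\qquad R=n^2M.$$

Let $G(s)$ be the total quality of the best $s$ examples in a data set with profile $A$, or of all its examples if there are fewer than $s$. For every $t\ge0$,

$$G(s)\le ts+M\Phi_A(t).\tag{5}$$

To generate a concept, choose a table $F\in\{\pm1\}^R$. For each *location* $x\in\{1,\dots,R\}$, choose a *tag* $\kappa_x\in\{0,1\}^n$ and form the *lock* $\Lambda_x=\mathcal O(\mathsf{pt}_{\kappa_x})$. The *gate* is a circuit that outputs $F$ on inputs passing one of the following tests, and outputs $\bot$ otherwise.

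1. **Size test.** The input is a list $\kappa'_1,\dots,\kappa'_R$, and $\Lambda_x$ accepts $\kappa'_x$ for more than $|A|M+1$ locations $x$.
2. **Quality test.** The input is a vector $v\in\{-1,0,1\}^R$ with $s$ nonzero entries, and $\langle v,F\rangle\ge G(s)+M/n$.

Pad the gate to a fixed polynomial size, large enough for the substitutes used in the proof of Lemma 4. The *header* $\pi$ consists of the locks and an obfuscation of the gate.

Input points are triples consisting of a header, a location and a tag. The concept has value $F(x)$ at each of its *valid* points $(\pi,x,\kappa_x)$, and value $+1$ elsewhere. Anyone holding $\pi$ can recognize its valid points by using the locks.

Let $\mathcal H^A$ contain all concepts that can be generated in this way, with scale $M$. For large $n$ the header determines the tags, and through the size test it determines $F$. Distinct concepts therefore never share a negative point, so the VC dimension is at most one.

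**Lemma 4** *Under the Assumption, $\mathrm{err}_{\mathcal H^A}(A)=1/2$.*

**Proof.** Generate the target with uniformly random $F$ and tags, and let $P$ be uniform on its valid points. We show that any efficient learner errs on the test point with probability $1/2-o(1)$.

*Step 1: fix the locations.* Let $x_0$ be the location of the test point. Call a location *exposed* if it is $x_0$ or occurs in at least two examples. The expected number of exposed locations is $1+O(M^2/R)=O(M/n^2)$. So with probability $1-O(1/n)$, at most $M/(4n)$ locations are exposed and $x_0$ occurs in no example. Condition on any choice of locations with these properties. The indistinguishability statements below hold uniformly over this choice, because distinguishers are circuits and may have it built in.

*Step 2: disable the size test.* If $x$ is neither $x_0$ nor the location of an example, then $\kappa_x$ enters the experiment only through $\Lambda_x$. By Lemma 2 we may replace these locks, one at a time, by obfuscations of $\mathsf{pt}_\emptyset$, both in the header and inside the gate. At most $|A|M+1$ locks now accept anything, so no input passes the size test.

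*Step 3: summarize the labels.* Put $g(x)=1$ at exposed locations. At any other location, let $g(x)$ be the quality of the example there, or $0$ if there is none, rounded up to a multiple of $2/q$. The rounding adds at most $2R/q\le M/(4n)$ in total. So every set $S$ of locations satisfies

$$\sum_{x\in S}g(x)\le G(|S|)+\frac M{2n}.\tag{6}$$

Let $Y(x)$ be $F(x)$ times an independent sign of mean $g(x)$. An example of quality $\alpha>0$ at $x$ can be labeled by $Y(x)$ times a fresh sign of mean $\alpha/g(x)$. An example of quality $0$ gets a fair sign. This gives the labels their correct joint law and does not use $Y(x_0)=F(x_0)$. The whole experiment, including the check of the prediction, can thus be run efficiently from $Y$, the header, and the tags of the examples and test point.

*Step 4: hide a codeword in the noise.* Choose functions $\xi_x:\Sigma\to\{\pm1\}$ with mean $g(x)$. Draw $Y\in\{\pm1\}^R$, $\rho\in\Sigma^R$ and $u\in\{0,1\}^n$ independently and uniformly, and set

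$$F_u(x)=Y(x)\,\xi_x\big(\rho_x\oplus C(u)_x\big).$$

The pair $(F_u,Y)$ has the same law as $(F,Y)$, so we may take $F=F_u$.

For a vector $v$ with support $S$, let $\phi_x(c)=v_xY(x)\xi_x(\rho_x\oplus c)$. Then $\bar\phi_x\le|v_x|g(x)$. If $v$ passes the quality test, (6) gives

$$\sum_x\big(\phi_x(C(u)_x)-\bar\phi_x\big)\ \ge\ \langle v,F_u\rangle-\sum_{x\in S}g(x)\ \ge\ \frac M{2n}=\theta R.$$

So $u$ is on the list of Lemma 3. That list is computed from $v$, $Y$, $\rho$ and the $\xi_x$, without using $u$.

*Step 5: disable the quality test.* Given a circuit $\Lambda$, define a substitute gate $V_\Lambda$. On input $v$ it computes the list and looks for a member $u'$ accepted by $\Lambda$. If it finds one, and $v$ passes the quality test for $F_{u'}$, it outputs $F_{u'}$. In every other case, including all inputs to the size test, it outputs $\bot$.

When $\Lambda=\mathcal O(\mathsf{pt}_u)$, Steps 2 and 4 show that $V_\Lambda$ is equivalent to the gate. When $\Lambda=\mathcal O(\mathsf{pt}_\emptyset)$, it is equivalent to the constant circuit $\bot$. Moreover, $V_\Lambda$ depends on $u$ only through $\Lambda$. Hence, jointly with $Y$, the locks and the tags in use,

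$$\mathcal O(\text{gate})\approx\mathcal O\big(V_{\mathcal O(\mathsf{pt}_u)}\big)\approx\mathcal O\big(V_{\mathcal O(\mathsf{pt}_\emptyset)}\big)\approx\mathcal O(\bot).$$

The middle step is Lemma 2, and the outer steps use the security of $\mathcal O$. In the last experiment $Y(x_0)$ is a fair sign independent of everything the learner sees, so the learner errs with probability $1/2$. ∎

### 3.3 Learning the Class from Other Data

Let $B$ be any profile. The following algorithm learns $\mathcal H^A$ from $B$.

1. Reserve a validation set from pile $1$. From each pile $j$, use a Poisson number of the other examples, with mean $b_jM^-$. Enough are available with probability $1-o(1)$.
2. For each header seen, compute the records $\tau_x$ of the points valid for it. Submit their tags to the size test. For each $t\in T$, submit to the quality test the vector $v^t$ with $v^t_x=\operatorname{sign}\gamma(\tau_x)$ if $|\gamma(\tau_x)|>t$, and $v^t_x=0$ otherwise. Each table returned gives a candidate hypothesis.
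3. For each header seen, add two *memorizing* candidates. Both predict $\operatorname{sign}\gamma(\tau_x)$ on its valid points and $+1$ elsewhere. Where $\gamma(\tau_x)=0$, one predicts $+1$ and the other $-1$.
4. Add the constant candidate $+1$, and choose among all candidates by validation.

For the analysis, fix any target and any $P$. Let $p_x$ be the probability of the target's valid point at location $x$, and let $p=\sum_xp_x$. The true header is missed with probability at most $e^{-pM^-|B|}$, and the constant candidate has error at most $p$. Missing the header thus costs $O(1/M)$ in expectation, so we may treat its candidates as always present.

The records $\tau_x$ are independent, with laws $Q^{F(x)}_{\mu_x}$ where $\mu_x=p_xM^-$. The key observation is that the intensities $\mu_x$ with weights $p_x$ form a plan. There are three cases.

*Case 1: the plan violates the size constraint in (3) by at least $2/n$.* The number of valid points seen has variance $O(M)$ and mean

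$$M^-\sum_xp_xN(\mu_x)\ge|A|M+2M/n-O(M^{2/3}).$$

Since $M\ge n^4$, we have $M^{2/3}=o(M/n)$. By Chebyshev's inequality the size test is passed with probability $1-o(1)$, and then one candidate equals the target.

*Case 2: the plan violates the constraint for some $t\in T$ by at least $2/n$.* Consider

$$W=\sum_x\big(v^t_xF(x)-t|v^t_x|\big).$$

Its terms are independent and bounded by $2$, and they vanish on empty records. So $W$ has variance $O(M)$. By (1), its mean is

$$\sum_x\mathrm E(\Gamma_{\mu_x}-t)_+=M^-\sum_xp_x\Psi_t(\mu_x)\ge M\Phi_A(t)+2M/n-O(M^{2/3}).$$

Thus $W\ge M\Phi_A(t)+M/n$ with probability $1-o(1)$. By (5), $v^t$ then passes the quality test, and again one candidate equals the target.

*Case 3: the plan satisfies all constraints to within $2/n$.* The two memorizing candidates have average expected error $\frac12\sum_xp_xU(\mu_x)$, which is half the value of the plan. By the compactness noted after (3), this is at most $Z(A,B)/2+o(1)$.

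In every case the validated hypothesis has expected error at most $Z(A,B)/2+o(1)$. Theorem 1 and Lemma 4 supply the matching lower bound, and we arrive at the main result.

**Theorem 2** *Assume that indistinguishability obfuscation and one-way functions exist, both secure against polynomial-size circuits. For every profile $A$ there is a class $\mathcal H^A$, of VC dimension at most one for large $n$, such that*

$$\mathrm{err}_{\mathcal H^A}(A)=\frac12\qquad\text{and}\qquad\mathrm{err}_{\mathcal H^A}(B)=\frac{Z(A,B)}2\quad\text{for every profile }B.$$

*Consequently, for all profiles $A$ and $B$,*

$$\min_{\mathcal H:\ \mathrm{err}_{\mathcal H}(A)>0}\ \frac{\mathrm{err}_{\mathcal H}(B)}{\mathrm{err}_{\mathcal H}(A)}=Z(A,B).$$

### 3.4 Examples with Small Error

The equality is not confined to error $1/2$. For $0<\lambda\le1$, let $\lambda A$ be $A$ with every size multiplied by $\lambda$. Suppose $A$ has no clean pile and $Z(A,B)<1$. Proposition 1(a) gives $Z(\lambda A,A)=\lambda$ and $Z(\lambda A,B)=\lambda Z(A,B)$. So, under the Assumption, for every $\epsilon\in(0,1/2]$ the class $\mathcal H^{2\epsilon A}$ has error $\epsilon$ from $A$ and error $\epsilon Z(A,B)$ from $B$.

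Combining such classes shows that, among noisy data sets none of which fully replaces another, Theorem 1 is the only restriction on the errors.

**Corollary 1** *Under the Assumption, let $A_1,\dots,A_r$ be profiles without clean piles, with $Z(A_i,A_j)<1$ for $i\ne j$. Let $\epsilon_1,\dots,\epsilon_r\in(0,1/2]$. There is a class with $\mathrm{err}_{\mathcal H}(A_j)=\epsilon_j$ for all $j$ if and only if $Z(A_i,A_j)\,\epsilon_i\le\epsilon_j$ for all $i,j$.*

**Proof.** Necessity is Theorem 1. For sufficiency, take the union of the classes $\mathcal H^{2\epsilon_iA_i}$. They have the same scale, and we pad their gates to a common size. The error of the union from $A_j$ is at least the largest error of its parts. It is also at most that, since the learners of Section 3.3 can share their data and pool their candidates before validation. It therefore equals $\max_i\epsilon_iZ(A_i,A_j)=\epsilon_j$. ∎

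## 4 Further Research

Our profiles stay fixed as $n$ grows, and the $o(1)$ terms depend on them. The discontinuity at zero noise belongs to this order of limits. It would be useful to know how it is smoothed out when the noise rates vary with $n$.

When $A$ has a clean pile, we have shown that the ratio $Z(A,B)$ is attained at error $1/2$, but we have not determined the best conversion at each smaller error.

Finally, $Z$ is a worst case over classes, and the class attaining it is cryptographic. Natural classes may allow better trades. We do not know whether a class such as halfspaces exhibits any of the effects in Section 2.4, or whether Theorem 2 holds under assumptions weaker than obfuscation.
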